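\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{A Short Regret Proof for Bayesian Optimization\\ over Permutation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BOPS-T searches the permutations of $d$ objects by Thompson sampling from a Gaussian process with the Kendall kernel. Deshwal, Belakaria, Doppa and Kim showed that its Bayesian regret after $T$ evaluations is $O(d^{3/2}\sqrt{T})$ up to logarithmic factors. Existing proofs of this rate measure how much each evaluation teaches the algorithm, through posterior variances or mutual information. In this paper, we give a proof that needs no such measure. We write the regret exactly as the expectation of a weighted sum of the model's prediction errors. The errors are Gaussian and the weights have mean square at most $\binom d2$. One application of Jensen's inequality then gives the bound $d^{3/2}\sqrt{(1+\sigma^2)\,T\ln d}$, where $\sigma^2$ is the noise variance.
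\end{abstract}

\section{Introduction}

Many design problems ask for a good ordering of $d$ objects when each ordering is costly to test. \citet{bops} introduced the Bayesian optimization algorithm BOPS-T for this setting. Their main theorem bounds its Bayesian regret by $\mathcal{O}^*(d^{3/2}\sqrt T)$, where $\mathcal{O}^*$ hides logarithmic factors. Their proof estimates the maximum information gain of the Kendall kernel and inserts it into a general regret theorem of \citet{rvr14}.

The difficulty behind the theorem is that regret depends on the model's error at the \emph{optimal} permutation, whereas the algorithm observes the error at the \emph{sampled} permutation. Known proofs connect the two by showing that large regret forces the posterior to improve, and then limiting the total improvement. We connect them by an identity: suitably reweighted, the observed error is an unbiased estimate of the error at the optimum. What remains is the standard bound for the largest of finitely many Gaussian-type sums.

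\head{Contributions.}
\begin{itemize}
\setlength\itemsep{0em}
\item We prove the regret theorem for BOPS-T from two moment computations, the Gaussian moment generating function and Jensen's inequality. No result from bandit theory or information theory is invoked.
\item The proof gives an explicit bound with no $\ln T$ factor. This bound can also be derived from \citet{rvr16}; our contribution is the shorter argument.
\end{itemize}

\section{Problem Formulation}

Let $d\ge2$, let $\Sd$ be the set of permutations of $\{1,\dots,d\}$, and put $m=\binom d2$. The Kendall kernel \citep{jiao} is the number of concordant pairs minus the number of discordant pairs, divided by $m$. Equivalently, $k(\pi,\pi')=\phi(\pi)^\top\phi(\pi')$ for the unit vectors
\[
\phi(\pi)=m^{-1/2}\big(\operatorname{sign}(\pi(i)-\pi(j))\big)_{i<j}\in\mathbb{R}^m .
\]
An objective $f\sim GP(0,k)$ can therefore be written as
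\[
f(\pi)=\phi(\pi)^\top w,\qquad w\sim N(0,I_m).
\]
Let $\pi^*$ minimize $f$. Throughout, ties are broken by a fixed order on $\Sd$. In iteration $t$ the algorithm selects $\pi_t$ and observes $y_t=f(\pi_t)+\epsilon_t$. The noise variables are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$ fixed, and are independent of $w$ and of the algorithm's random draws. We write $D_t$ for the data available before iteration $t$. It may include finitely many initial noisy evaluations at fixed or independently drawn permutations.

\section{Related Work}

\noindent{\bf Proofs through posterior variances.}
\citet{bops} rely on the confidence-bound analysis of \citet{srinivas} and \citet{rvr14}. The shortest version of this route that we know is due to \citet{takeno}. It integrates a Gaussian tail bound to control the standardized maximum of a posterior sample, and applies Cauchy--Schwarz across iterations. One must then bound the sum of the posterior variances by a log-determinant, and bound that determinant for the kernel at hand. The last step costs a factor $\sqrt{\ln T}$. The recent analysis of \citet{zhu} also sums posterior uncertainties. It treats arbitrary bounded action sets, and its rate in the present setting is $\mathcal{O}^*(d^2\sqrt T)$ for large $T$.

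\head{Proofs through the information ratio.}
\citet{rvr16} obtain regret $O(\sqrt{mT\ln N})$ for $N$ actions in dimension $m$. They express regret and information gain through the law of the observation given each possible optimum. They compare the two by a Pinsker-type inequality, needed here in its sub-Gaussian form, and by an inequality between the trace, rank and Frobenius norm of a matrix. Cauchy--Schwarz and the chain rule for mutual information finish the proof. Our argument has the same two sources of cost, $m$ and $\ln N$, but it never conditions on the value of the optimum and needs none of these comparisons.

\head{Unbiased estimators and exponential moments.}
Reweighting by an inverse second-moment matrix, and the trace computation that goes with it, come from adversarial linear bandits \citep{dani,cbl}. The same matrix underlies the decoupling argument of \citet{zhang}. Closest to our approach, \citet{zl} insert unbiased loss estimators into the Bayesian analysis of a variant of Thompson sampling; see also \citet{lg}. Their bound telescopes Bregman divergences along the posterior and leaves a mirror-descent stability term to be estimated. We reweight the \emph{prediction error} in place of the loss. This error is a centered Gaussian, so its exponential moment is known however large the weight is, and no stability estimate arises. Our last step is the usual exponential supermartingale, combined with the textbook proof of the maximal inequality \citep[Section 2.5]{blm}. It plays the role of the entropy bound in the information-ratio proof.

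\section{The BOPS-T Algorithm}

We record the two properties of the algorithm that the proof uses.

\head{Surrogate model.}
Each permutation is selected using only earlier data and independent randomness. By Bayes' rule, the density of $w$ given $D_t$ is thus proportional to
\[
\exp\Big(-\frac{\|w\|^2}{2}-\frac1{2\sigma^2}\sum_{(\pi,y)\in D_t}\big(y-\phi(\pi)^\top w\big)^2\Big).
\]
This is a Gaussian density with precision matrix at least $I_m$. Hence:
\begin{itemize}
\item[(P1)] Given $D_t$, the vector $w$ is Gaussian, with some mean $\mu_t$ and covariance at most $I_m$.
\end{itemize}

\noindent{\bf Acquisition function and optimizer.}
BOPS-T draws a fresh sample $\hat w_t$ from this posterior and takes $\pi_t=\arg\min_\pi\phi(\pi)^\top\hat w_t$. Hence:
\begin{itemize}
\item[(P2)] Given $D_t$, the variables $\pi_t$, $w$, $\epsilon_t$ are independent, and $\pi_t$ has the same law as $\pi^*$.
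\end{itemize}
The minimization is exact, as it is in the analysis of \citet{bops}. Neither their proof nor ours concerns the semidefinite relaxation used in their experiments.

\section{Theoretical Analysis for BOPS-T}

The Bayesian regret after $T$ iterations is
\[
\BR=\sum_{t=1}^T\E\big[f(\pi_t)-f(\pi^*)\big],
\]
where the expectation covers the objective, the noise and the sampling.

\begin{theorem}
Let $f\sim GP(0,k)$ with $k$ the Kendall kernel on $\Sd$, and let the noise be i.i.d.\ $N(0,\sigma^2)$. For every $T\ge1$, BOPS-T satisfies
\[
\BR\le\sqrt{2(1+\sigma^2)\tbinom d2\,T\ln(d!)}\le d^{3/2}\sqrt{(1+\sigma^2)\,T\ln d}.
\]
In particular, $\BR=\mathcal{O}^*(d^{3/2}\sqrt T)$.
\end{theorem}

\noindent{\bf Proof.}
Write $x_t=\phi(\pi_t)$, $x_*=\phi(\pi^*)$ and $v=1+\sigma^2$. By (P2), the two vectors share the second-moment matrix
\[
Q_t=\E[x_tx_t^\top\mid D_t]=\E[x_*x_*^\top\mid D_t].
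\]
Let $Q_t^+$ be its pseudoinverse. Then $Q_t^+Q_t$ is the orthogonal projection onto the span of the possible values of $x_*$ given $D_t$, so $x_*^\top Q_t^+Q_t=x_*^\top$ almost surely. Define the prediction error and the weights
\[
\xi_t=x_t^\top\mu_t-y_t=x_t^\top(\mu_t-w)-\epsilon_t,
\qquad
a_t(\pi)=\phi(\pi)^\top Q_t^+x_t .
\]

We first compute two moments at $\pi^*$. In each, we fix $(D_t,w)$, which fixes $x_*$, and average over $(\pi_t,\epsilon_t)$. By (P2), this replaces $x_tx_t^\top$ by $Q_t$ and removes the noise:
\begin{align}
\E\big[a_t(\pi^*)^2\big]
 &=\E\big[x_*^\top Q_t^+x_*\big]=\E\big[\operatorname{Tr}(Q_t^+Q_t)\big]\le m,
 \label{eq:square}\\
\E\big[a_t(\pi^*)\,\xi_t\big]
 &=\E\big[x_*^\top(\mu_t-w)\big]=\E\big[f(\pi_t)-f(\pi^*)\big].
 \label{eq:regret}
\end{align}
The last equality holds because $\E[x_*^\top\mu_t]=\E[x_t^\top\mu_t]=\E[x_t^\top w]$, again by (P2). The product in \eqref{eq:regret} is integrable since both factors are square integrable.

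Next, for $\lambda>0$ and a fixed permutation $\pi$, let
\[
L(\pi)=\sum_{t=1}^T\Big(\lambda\,a_t(\pi)\,\xi_t-\frac{\lambda^2v}{2}\,a_t(\pi)^2\Big).
\]
Condition on $(D_t,\pi_t)$. This fixes $a_t(\pi)$ and the first $t-1$ summands. By (P1), (P2) and $\|x_t\|=1$, it leaves $\xi_t$ a centered Gaussian of variance at most $v$. The exponential of the $t$-th summand therefore has conditional mean at most $1$. Using this for $t=T,\dots,1$ gives $\E\,e^{L(\pi)}\le1$.

By \eqref{eq:square}, \eqref{eq:regret} and Jensen's inequality,
\[
\lambda\,\BR-\frac{\lambda^2v}{2}\,mT
\;\le\;\E\,L(\pi^*)
\;\le\;\ln\E\,e^{L(\pi^*)}
\;\le\;\ln\sum_{\pi\in\Sd}\E\,e^{L(\pi)}
\;\le\;\ln(d!).
\]
Taking $\lambda=\sqrt{2\ln(d!)/(vmT)}$ gives $\BR\le\sqrt{2vmT\ln(d!)}$. The second bound follows from $2m\le d^2$ and $d!\le d^d$. \qed

\section{Conclusions}

The regret of BOPS-T is the expected value of one of $d!$ weighted sums of Gaussian prediction errors, namely the one indexed by the optimum. This accounts for the rate directly: the $\binom d2$ features contribute a factor $d$ through the size of the weights, and the choice among $d!$ sums contributes $\sqrt{d\ln d}$. Nothing else about permutations was used, so the proof applies unchanged to any $N$ feature vectors in the unit ball of $\mathbb{R}^m$, with $\ln N$ in place of $\ln(d!)$.

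\end{document}
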